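# The Complexity of Separating SP-Partition Inequalities for the k-Edge Connected Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Branch-and-Cut algorithm of Bendali, Diarrassouba, Mahjoub, Didi Biha and Mailfert for the k-edge connected subgraph problem separates SP-partition inequalities by a heuristic. We determine how far this step can be improved, for every fixed odd $k\ge 3$ and graphs that may have parallel edges. Exact separation is strongly NP-complete. For every fixed $\varepsilon>0$, it is NP-hard even to detect a violation of $n^{1-\varepsilon}$ in a graph with $n$ nodes, whereas a violation of $\varepsilon n$ can be detected in polynomial time. We then show that this lower bound does not extend to all larger classes of inequalities. We introduce a new class of valid inequalities, and give a randomized polynomial-time algorithm that, with high probability, cuts off any given solution of the cut relaxation that violates an SP-partition inequality.

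**Keywords:** k-edge connected graph; polytope; SP-partition inequality; separation; NP-completeness; random spanning tree

## 1. INTRODUCTION

A network that must stay connected after any $k-1$ link failures is modeled by a $k$-edge connected graph. Given a graph $G=(V,E)$ with edge costs, the *k-edge connected subgraph problem* ($k$ECSP) asks for a cheapest $k$-edge connected spanning subgraph; see [14] for a survey. We write $k$ECSP$(G)$ for the convex hull of the incidence vectors of these subgraphs. Cutting plane methods start from the relaxation $P(G,k)$ given by

$$0\le x(e)\le 1 \quad (e\in E),\qquad x(\delta(W))\ge k \quad (\emptyset\ne W\subsetneq V). \tag{1.1}$$

Throughout, $k=2q-1\ge3$ is a fixed odd integer. Let $\pi=(V_1,\dots,V_p)$, $p\ge2$, be a partition of $V$. Let $\delta(\pi)$ be the set of edges between different parts, and let $G_\pi$ be the graph obtained by identifying each part to a node. We call $\pi$ an *SP-partition* if $G_\pi$ is series-parallel, that is, has no $K_4$ minor. The *SP-partition inequality*

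$$x(\delta(\pi))\ge qp-1 \tag{1.2}$$

is then valid for $k$ECSP$(G)$. Its *violation* at $x$ is $qp-1-x(\delta(\pi))$. We denote by $SP(G,k)$ the polytope given by (1.1) and all inequalities (1.2).

Chopra [4] introduced (1.2) for outerplanar graphs. In [6], Didi Biha and Mahjoub extended it to SP-partitions and proved that $SP(G,k)=k\mathrm{ECSP}(G)$ when $G$ is series-parallel. For such graphs, (1.2) can be separated in polynomial time, by the algorithm of Baïou et al. [2] or that of Didi Biha et al. [7]. For general graphs, Bendali et al. [3] use a heuristic, and their experiments single out these inequalities as especially useful. To our knowledge, the complexity of separating them in general graphs has remained open.

We settle this question and delimit the answer from two sides.

1. Separation of (1.2) is strongly NP-complete. It is NP-hard to distinguish a point of $SP(G,k)$ from a point of $P(G,k)$ that violates a facet defining inequality (1.2) by $|V|^{1-\varepsilon}$ (Theorem 3.1).
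2. The exponent is best possible, since a violation of $\varepsilon|V|$ can be detected in polynomial time for fixed $\varepsilon>0$ (Theorem 3.2).
3. Nevertheless, every point of $P(G,k)\setminus SP(G,k)$ can be cut off in randomized polynomial time if we allow a new class of valid inequalities (Theorem 5.2).

Thus the bound given by $SP(G,k)$ is NP-hard to compute, but a valid bound at least as strong can be computed in randomized polynomial time.

The classical example of such behavior is given by the clique inequalities for stable sets, which are NP-hard to separate but are implied by the theta body [10]. For the traveling salesman problem, Letchford [15] separates a superclass of the comb inequalities on planar support graphs, and Finet and Drouin-Touchette [9] recently showed that comb separation is NP-hard. Our algorithm borrows from Karger [12] the idea of finding a cut through a spanning tree that meets it in few edges. It uses the random trees of Asadpour et al. [1], and conditioning arguments of the kind found in [13]. The cuts we need may have logarithmic weight, so listing all cuts of that weight would take superpolynomial time.

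Section 2 describes the violated SP-partitions with fewest parts. Section 3 proves the lower bound and its tightness. Section 4 introduces the new inequalities, and Section 5 gives the separation algorithm. Section 6 contains concluding remarks. One proof is deferred to an appendix.

We close this section with some notation. Graphs are undirected and loopless, and may have parallel edges. We let $n=|V|$ and $m=|E|$. Input vectors are rational, and constants may depend on $k$. For a given $x$, the *gain* of a partition with $p$ parts is

$$g(\pi)=qp-x(\delta(\pi)),$$

so (1.2) reads $g(\pi)\le1$.

A *2-tree* is built from one edge by repeatedly adding a node adjacent to both ends of an existing edge. A 2-tree has no $K_4$ minor, and every simple graph with at least two nodes and no $K_4$ minor is a spanning subgraph of a 2-tree [8, Section 7.3]. The following facts are immediate by induction. If $uv$ is an edge of a 2-tree $H$, then each component of $H-\{u,v\}$ contains exactly one common neighbor of $u$ and $v$. If $H$ has at least three nodes and no edge lies in three triangles, then $H$ is a triangulated polygon.

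## 2. MINIMAL VIOLATED PARTITIONS

Fix $x\in P(G,k)$. Let $\pi$ be an SP-partition, and let $H$ be a 2-tree on its parts that contains every adjacency of $G_\pi$. The *bundle* $B(uv)$ of an edge $uv$ of $H$ is the set, possibly empty, of edges of $G$ between the parts $u$ and $v$.

For a nonempty union $L$ of components of $H-\{u,v\}$, let $\pi_L$ be obtained by merging all parts outside $L$. Since $H-L$ is connected, $\pi_L$ is an SP-partition. It has $|L|+1$ parts, which is fewer than $\pi$ has.

Call $\pi$ *minimal violated* if $g(\pi)>1$ and no violated SP-partition has fewer parts. Diarrassouba and Slama [5] showed that nontrivial facet defining inequalities (1.2) come from outerplanar graphs $G_\pi$. We need a counterpart for violated inequalities.

**Lemma 2.1.** *If $\pi$ is minimal violated, then $p\ge3$ and $H$ is a triangulated polygon.*

**Proof.** For $p=2$, (1.2) is a cut inequality, so $p\ge3$. Let $uv$ be an edge of $H$, and let $L_1,\dots,L_r$ be the components of $H-\{u,v\}$. Counting parts and edges gives

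$$g(\pi)=\sum_{i=1}^r g(\pi_{L_i})-q(r-2)-x(B(uv)).$$

By minimality, $g(\pi_{L_i})\le1$ for all $i$. If $r\ge3$, then $g(\pi)\le r-2(r-2)\le1$, a contradiction. Hence no edge lies in three triangles. ∎

Let $R$ be the *dual tree* of this polygon. It has an inner node of degree three for each triangle, a leaf for each side, and an edge for each side or diagonal. Each edge of $R$ inherits the corresponding bundle.

For adjacent nodes $s,t$ of $R$, the *branch* $\beta=(s,t)$ consists of the edge $st$ and the component of $R-st$ containing $t$. We say that $\beta$ *leaves* $s$, and write $B(\beta)$ for the bundle of $st$. If $t$ is a leaf, $\beta$ is a *leaf branch*. Otherwise $\beta$ is an *inner branch*, and its *children* $\beta',\beta''$ are the two branches leaving $t$ other than $(t,s)$. For a vector $w$ on the edges of $G$, define

$$
\begin{aligned}
b_w(\beta)&=q-w(B(\beta)) &&\text{for a leaf branch},\\
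a_w(\beta)&=b_w(\beta')+b_w(\beta''),\qquad b_w(\beta)=a_w(\beta)-w(B(\beta)) &&\text{for an inner branch}.
\end{aligned}
$$

At each inner node, the values $b_x$ of the three branches leaving it sum to $g(\pi)$.

**Lemma 2.2.** *If $\pi$ is minimal violated, then*

1. *$a_x(\beta)\le1$ for every inner branch;*
2. *$b_x(\beta)>0$ for every branch leaving an inner node;*
3. *the bundle of a diagonal has $x$-weight less than $1$, and the bundle of a side has $x$-weight strictly between $q-1$ and $q$.*

**Proof.** Let $(s,t)$ be an inner branch dual to the edge $uv$ of $H$, and let $L$ be the component of $H-\{u,v\}$ on the side of $t$. Then $a_x(s,t)=g(\pi_L)\le1$, which proves 1.

If $s$ is an inner node, then $b_x(s,t)=g(\pi)-a_x(t,s)>0$, which proves 2.

A diagonal corresponds to an inner branch $\beta$ leaving an inner node, so its weight is $a_x(\beta)-b_x(\beta)<1$. A side corresponds to a leaf branch $\beta$. If $\gamma$ is another branch leaving the same node, then $b_x(\beta)+b_x(\gamma)\le1$ by 1. Hence $0<b_x(\beta)<1$ by 2, and 3 follows. ∎

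## 3. HARDNESS OF THE SEPARATION PROBLEM

### 3.1. The Construction

Let $J$ be a graph on the nodes $1,\dots,\nu$, with stability number $\alpha$, and let $K$ be an integer with $2\le K\le\nu$. Put $N=2\nu$ and $\eta=1/(4K)$.

We take a cycle, called the *ring*. It consists of a node $h$ followed by consecutive blocks $S_1,\dots,S_N$ of $2k$ nodes each. We add $N$ *satellites* $z_1,\dots,z_N$. The satellites $z_{2i-1}$ and $z_{2i}$ are *twins*, and both represent node $i$ of $J$. The nodes are joined by the following weighted links.

| Link | Ends | Weight |
|---|---|---|
| ring link | consecutive nodes of the ring | $k/2$ |
| spoke | $z_j$ and each node of $S_j$ | $1/2$ |
| hub link | $z_j$ and $h$ | $1/2-\eta$ |
| conflict link | two satellites representing adjacent nodes of $J$ | $\eta/N^2$ |

Replace each link by $2k$ parallel edges that share its weight equally. This defines $G$ and $x$. We have $n=N(2k+1)+1$ and $0<x(e)\le1/4$ for all $e$. The conflict links have total weight less than $\eta$.

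The first lemma shows that the other classes and the reduction operations of [3] have no effect on $x$.

**Lemma 3.1.** *The point $x$ belongs to $P(G,k)$ and satisfies all partition, $F$-partition and (unlifted) odd path inequalities. None of the reduction operations $\theta_1,\dots,\theta_4$ of [3] reduces $G$.*

**Proof.** We first show that every cut has weight at least $k+1/2-\eta\ge k+3/8$. A cut that does not split the ring separates some satellite from the whole ring, and its spokes and hub link give the bound. A cut that splits the ring contains two ring links. It also separates $h$ from some node $v\in S_j$, so it contains a link of the path $v,z_j,h$.

For a partition into $p\ge3$ parts, it follows that $x(\delta(\pi))\ge kp/2+9/16\ge\lceil kp/2\rceil$. This is the partition inequality. For $\pi=(V_0,\dots,V_p)$ and $F\subseteq\delta(V_0)$, we get

$$x(\delta(\pi)\setminus F)\ge \frac{k(p+1)}2-\frac{|F|}4\ge\left\lceil\frac{kp-|F|}2\right\rceil,$$

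which is the $F$-partition inequality.

An odd path configuration requires two node sets joined by exactly $k-1$ edges. Each reduction operation requires an edge of value $0$ or $1$, or a cut with exactly $k$ edges. None of these exists, because every edge is fractional and all multiplicities are $2k$. ∎

**Lemma 3.2.** *Some facet defining SP-partition inequality has violation at least $(2\alpha-2K-1)/(4K)$ at $x$.*

**Proof.** Take a maximum stable set of $J$, and call its $2\alpha$ satellites *chosen*. Form one part for each of the $p=2kN+1$ ring nodes. Put each chosen $z_j$ with the first node of $S_j$, and put all other satellites with $h$.

Draw the ring as a convex polygon. No conflict link joins two chosen satellites. Hence every edge of $G_\pi$ outside the ring is of one of two kinds:

- it joins the first node of a chosen block to another node of that block;
- it joins $h$ to the first node of a chosen block, or to a node of an unchosen block.

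These chords do not cross, so $G_\pi$ is outerplanar.

The set $\delta(\pi)$ contains all $p$ ring links, $2kN-2\alpha$ spokes, $2\alpha$ hub links, and some conflict links. Since $q-k/2=1/2$,

$$g(\pi)\ge\frac{2kN+1}2-\frac{2kN-2\alpha}2-2\alpha\left(\frac12-\eta\right)-\eta=\frac12+(2\alpha-1)\eta.$$

This gives the stated violation.

By [3, Theorem 2.8], (1.2) defines a facet if $G_\pi$ is outerplanar, cyclically consecutive parts are joined by at least $q$ edges, and every part induces a $(k+1)$-edge connected graph. Here every part is a single node or is connected by links of multiplicity $2k$, so these conditions hold. ∎

**Lemma 3.3.** *If $\alpha\le K$, then $x\in SP(G,k)$.*

**Proof.** Suppose not. Let $\pi$ be minimal violated, with polygon $H$.

**Claim.** *Each part meets the ring in a nonempty interval, and these intervals follow the cyclic order of $H$.*

*Proof.* A ring link has weight $k/2>1$, and two ring links have total weight $k\ge q$. By Lemma 2.2, the bundle of a diagonal contains no ring link, and the bundle of a side contains at most one. Following the ring therefore gives a closed walk on the boundary of $H$ that uses no side twice. Such a walk is trivial or goes around exactly once.

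If it is trivial, the ring lies in one part. As $p\ge3$, some side avoids that part. Its bundle consists of conflict links, and so has weight less than $1\le q-1$. This contradicts Lemma 2.2. ∎

Thus $\delta(\pi)$ contains exactly $p$ ring links, and $g(\pi)$ equals $p/2$ minus the weight of the other links in $\delta(\pi)$. Give each part a credit of $1/2$. Charge each spoke of $\delta(\pi)$ to the part containing its ring end, and each hub link of $\delta(\pi)$ to the part containing its satellite. Then $g(\pi)$ is at most the sum of the balances.

The part $X_0$ containing $h$ has balance at most $1/2$. Let $X$ be any other part.

**Case 1.** *A spoke is charged to $X$.* Then the balance of $X$ is at most $0$. By the claim, this case includes every $X$ that contains no satellite.

**Case 2.** *$X$ contains at least two satellites.* Then its balance is at most $-1/2+2\eta<0$.

**Case 3.** *$X$ contains exactly one satellite $z_j$, and no spoke is charged to $X$.* Then its balance is $\eta$, and all its ring nodes belong to $S_j$. Write $X_j=X$.

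Let $Z$ be the set of satellites arising in Case 3, ordered by index. We have $g(\pi)\le1/2+\eta|Z|$.

Suppose that $z_i,z_j,z_l\in Z$ with $i<j<l$, and that a conflict link joins $z_i$ and $z_l$. The parts $X_0,X_i,X_j,X_l$ occur in this cyclic order. The conflict link and the hub link of $z_j$ then give crossing diagonals of $H$, which is impossible. So conflict links within $Z$ join only consecutive members of $Z$. Twins in $Z$ are also consecutive.

Taking every second member of $Z$ therefore gives a stable set of $J$ of size $\lceil|Z|/2\rceil$. Hence $|Z|\le2K$ and $g(\pi)\le1/2+2K\eta=1$, a contradiction. ∎

### 3.2. The Lower Bound

**Theorem 3.1.** *Let $k\ge3$ be a fixed odd integer.*

(a) *Deciding whether a given $x\in P(G,k)$ violates an SP-partition inequality is strongly NP-complete. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(n)}$ times a polynomial in the input size.*

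(b) *For every fixed $\varepsilon>0$, it is NP-hard to distinguish the case $x\in SP(G,k)$ from the case where $x\in P(G,k)$ violates a facet defining SP-partition inequality by at least $n^{1-\varepsilon}$.*

*Both statements hold for instances with all the properties in Lemma 3.1.*

**Proof.** A violated partition can be checked in polynomial time, so the problem is in NP. By Lemmas 3.2 and 3.3, $x\notin SP(G,k)$ if and only if $\alpha>K$. The entries of $x$ have a common denominator polynomial in $\nu$, and $n=O(\nu)$. The stable set problem is NP-complete, and has no $2^{o(\nu)}$ algorithm under the Exponential Time Hypothesis [11]. This proves (a).

For (b), we may assume that $\varepsilon<1$. By [18], it is NP-hard to distinguish $\alpha\le\nu^{\varepsilon/3}$ from $\alpha\ge\nu^{1-\varepsilon/3}$. Take $K=\lfloor\nu^{\varepsilon/3}\rfloor$, which is at least $2$ for large $\nu$. In the first case, Lemma 3.3 applies. In the second, Lemma 3.2 gives a violation of at least $\frac12\nu^{1-2\varepsilon/3}-1$, which exceeds $n^{1-\varepsilon}$ for large $\nu$. ∎

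The partition in Lemma 3.2 has connected parts, and $G_\pi$ is 2-connected and outerplanar. So the hardness persists if any of these conditions is added to the definition of an SP-partition.

The equivalence of optimization and separation [10] gives the following.

**Corollary 3.1.** *For every fixed odd $k\ge3$, linear optimization over $SP(G,k)$ is NP-hard under Turing reductions.*

### 3.3. Tightness of the Exponent

**Lemma 3.4.** *Let $\ell\ge1$ be an integer. If $x\in P(G,k)$ satisfies all SP-partition inequalities with at most $2\ell+1$ parts, then every SP-partition inequality with $p$ parts has violation at most $p/\ell$.*

**Proof.** We use induction on $p$, and may assume that $p\ge2\ell+2$. Take a 2-tree $H$ as in Section 2 and fix an edge $e_0$ of $H$. For an edge $uv$, let $D(uv)$ be the union of the components of $H-\{u,v\}$ that contain no end of $e_0$.

As $|D(e_0)|=p-2\ge\ell$, we can choose $uv$ with $|D(uv)|$ minimum subject to $|D(uv)|\ge\ell$. Each component in $D(uv)$ has the form $\{t\}\cup D(ut)\cup D(vt)$, where $t$ is a common neighbor of $u$ and $v$. By minimality, it has at most $2\ell-1$ nodes. Hence some union $L$ of these components satisfies $\ell\le|L|\le2\ell-1$.

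Merging $L\cup\{u,v\}$ into one part gives an SP-partition $\pi'$ with $p-|L|-1\ge2$ parts. Therefore

$$g(\pi)=g(\pi')+g(\pi_L)-x(B(uv))\le\left(1+\frac{p-\ell}{\ell}\right)+1=1+\frac p\ell. \qquad ∎$$

**Theorem 3.2.** *For fixed odd $k\ge3$ and fixed $\varepsilon>0$, there is a polynomial-time algorithm that finds a violated SP-partition inequality whenever $x\in P(G,k)$ violates one by at least $\varepsilon n$.*

**Proof.** Fix an integer $\ell>1/\varepsilon$. By Lemma 3.4, some violated SP-partition has at most $2\ell+1$ parts. Each of its parts defines a cut of weight less than $q(2\ell+1)$, and hence within a factor $2\ell+1$ of the minimum cut. All cuts within a fixed factor of the minimum can be listed in polynomial time [16]. It remains to test all collections of at most $2\ell+1$ sides of these cuts. ∎

## 4. TENSION TREE INEQUALITIES

Let $G$ be connected, and orient its edges arbitrarily. For $f:V\to\mathbb Z$, the *tension* $df\in\mathbb Z^E$ is given by $df(e)=f(v)-f(u)$ for an edge $e$ directed from $u$ to $v$.

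A *labeled tree* is a tree $\Theta$ with a label $y_s\in\mathbb Z^E$ at each node $s$, together with a set of *terminal* nodes whose labels are pairwise distinct tensions. If there are $p\ge2$ terminals, the associated *tension tree inequality* is

$$\sum_{e\in E}\Bigl(\sum_{st\in E(\Theta)}|y_s(e)-y_t(e)|\Bigr)x(e)\ge qp-1. \tag{4.1}$$

**Theorem 4.1.** *Inequality (4.1) is valid for $k$ECSP$(G)$.*

**Proof.** Let $(V,F)$ be $k$-edge connected. Give each edge $st$ of $\Theta$ the integer length $\sum_{e\in F}|y_s(e)-y_t(e)|$. We must show that the total length is at least $qp-1$.

Suppose that two terminals have labels $df$ and $df'$. Then $f-f'$ is not constant. If $W$ is the set where it is maximum, the two labels differ on every edge of $\delta(W)$. So any two terminals are at distance at least $k=2q-1$.

By attaching edges of length zero, deleting nonterminal leaves, and suppressing nodes of degree two, we may assume that the terminals are exactly the leaves and that no node has degree two. The case $p=2$ is now proved. For $p\ge3$, two leaves have a common neighbor. Their edges have integer lengths with sum at least $2q-1$, so one of them has length at least $q$. Delete that leaf and apply induction. ∎

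We now label the dual tree $R$ of a minimal violated partition. Fix a node $r\in V$. Number the parts around the polygon so that $r\in V_p$, and put $V_0=V_p$. For $0\le i<p$, let *leaf $i$* be the side $V_iV_{i+1}$. Let $f_i$ be the indicator function of $V_1\cup\dots\cup V_i$, with $f_0=0$. For leaves $i<j$, put

$$W_{ij}=W_{ji}=V_{i+1}\cup\dots\cup V_j.$$

**Lemma 4.1.** *There are labels $y_s$ on $R$ such that*

1. *leaf $i$ has label $df_i$;*
2. *for each edge $st$, the vector $|y_s-y_t|$ is the incidence vector of its bundle;*
3. *the label of an inner node is the coordinatewise median of the labels of any three leaves taken from its three different branches.*

*Moreover, $\delta(W_{ij})$ is the union of the bundles on the path of $R$ between leaves $i$ and $j$.*

**Proof.** For an edge $e$ inside a part, put $y_s(e)=0$ for all $s$. Now let $e$ join $V_i$ and $V_j$, where $1\le i<j\le p$. The number $df_l(e)$ has one fixed value in $\{-1,1\}$ for $i\le l<j$, and is zero for all other $l$. The leaves $i,\dots,j-1$ are exactly those on one side of the edge of $R$ whose bundle contains $e$. Give $y_s(e)$ that value on this side, and the value zero on the other side.

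Properties 1 and 2 follow. Each coordinate changes on at most one edge of $R$, which gives 3. The last statement holds because $\delta(W_{ij})$ is the support of $df_j-df_i$. ∎

So the inequality of a minimal violated partition is of type (4.1). In particular, (1.1) and (4.1) imply all SP-partition inequalities.

## 5. A SEPARATION ALGORITHM

We are given $x\in P(G,k)$. Until the proof of Theorem 5.2, we assume that $x(e)>0$ for all $e$ and that $x\notin SP(G,k)$. For the analysis, we fix a minimal violated partition $\pi$ and its labeled dual tree $R$. The algorithm does not know them.

The algorithm has two phases. The first builds a polynomial list of vectors containing suitable translates of the labels of $R$. The second assembles a labeled tree from this list by dynamic programming.

### 5.1. Generating the Labels

For $\lambda\in\mathbb R_+^E$, a *$\lambda$-random tree* is a spanning tree $T$ drawn with probability proportional to $\prod_{e\in T}\lambda(e)$. It can be sampled in polynomial time.

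We use the following result of Asadpour et al. [1, Theorem 5.2]. Given a point $\zeta$ of the spanning tree polytope and $\varepsilon>0$, one can find $\lambda$ such that $\Pr[e\in T]\le(1+\varepsilon)\zeta(e)$ for all $e$. The running time is polynomial in the encoding length of $\zeta$ and in $1/\varepsilon$.

The vector $x'=\frac2k(1-\frac1n)x$ gives weight at least $p(1-1/n)\ge p-1$ to every partition with $p\ge2$ parts. By the theorem of Tutte and Nash-Williams, $x'$ dominates a point $\zeta$ of the spanning tree polytope, and such a point can be found in polynomial time [17, Chapters 50 and 51]. Taking $\varepsilon=1/n$, we obtain a $\lambda$-random tree $T$ with

$$\Pr[e\in T]\le\tfrac23x(e)\qquad\text{for all }e\in E. \tag{5.1}$$

The main step of the analysis is the following.

**Theorem 5.1.** *There is an integer $C$, depending only on $k$, with the following property. Let $\beta_1,\beta_2$ be two branches leaving the same inner node of $R$, with $b_x(\beta_1)+b_x(\beta_2)\ge1/2$. Then there are leaves $i$ in $\beta_1$ and $j$ in $\beta_2$ such that*

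$$x(\delta(W_{ij}))\le C\log n\qquad\text{and}\qquad\Pr\bigl[\,|T\cap\delta(W_{ij})|\le C\,\bigr]\ge m^{-C}.$$

**Proof.** See Appendix A. ∎

We sample $m^{C+2}$ independent trees and build three lists.

- $\mathcal C$ consists of the cuts of weight at most $C\log n$ that meet some sampled tree in at most $C$ edges.
- $\mathcal S$ consists of all unions of components of $G-D$, where $D$ ranges over the unions of at most four cuts of $\mathcal C$.
- $\mathcal Y$ consists of the coordinatewise medians of three tensions $d\mathbf 1_X$ with $X\in\mathcal S$, repetitions allowed.

A cut is determined by its intersection with a spanning tree, so $\mathcal C$ can be built in polynomial time. If $G-D$ is disconnected, each component defines a cut of weight at least $k$. There are then at most $2x(D)/k=O(\log n)$ components. Hence $\mathcal S$ and $\mathcal Y$ can also be built in polynomial time. Note that $0\in\mathcal Y\subseteq\{0,\pm1\}^E$.

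**Lemma 5.1.** *With probability at least $1-2^{-m}$, the following holds. For every edge $st$ of $R$, there is a leaf $i$ such that $y_s-df_i\in\mathcal Y$ and $y_t-df_i\in\mathcal Y$.*

**Proof.** At an inner node, let $b_1\ge b_2\ge b_3>0$ be the values $b_x$ of the three branches. Their sum exceeds $1$, and $b_1+b_3>b_2$. Hence $b_1+b_2\ge b_1+b_3>1/2$.

Apply Theorem 5.1 to these two pairs of branches. We get two leaf-to-leaf paths through the node, which together enter all three branches. Over all inner nodes, this specifies fewer than $2n$ cuts. The probability that one of them is missing from $\mathcal C$ is at most $2n\exp(-m^2)\le2^{-m}$. Assume that none is missing.

Given an edge $st$, take the two paths of each inner end of $st$. Their union $R'$ is a subtree containing $st$. The union $D$ of its bundles is a union of at most four cuts of $\mathcal C$.

Fix a leaf $i$ of $R$ in $R'$. For every other leaf $j$ of $R$ in $R'$, Lemma 4.1 gives $\delta(W_{ij})\subseteq D$. So $df_j-df_i=d\mathbf 1_X$ for some $X\in\mathcal S$, namely $W_{ij}$ or its complement. For $j=i$, take $X=\emptyset$.

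Each of $y_s,y_t$ is either one of these labels $df_j$ or the median of three of them. Since medians commute with translation, the lemma follows. ∎

### 5.2. Assembling a Labeled Tree

We must make sure that the terminals have distinct labels. A single number per terminal will certify this. Define the *height* of a tension by

$$\operatorname{ht}(df)=\sum_{v\in V}\bigl(f(v)-f(r)\bigr).$$

Since $G$ is connected, the height is well defined, and it is additive. Leaf $i$ of $R$ has height $n_i=|V_1\cup\dots\cup V_i|$. With $n_p=n$, we have $0=n_0<n_1<\dots<n_p$.

Put $\|y\|=\sum_e x(e)|y(e)|$. The *gain* of a labeled tree is $q$ times its number of terminals, minus $\sum_{st}\|y_s-y_t\|$. Thus (4.1) is violated exactly when the gain exceeds $1$.

For an interval $I$ of integers, a *$(y,I)$-tree* is a rooted labeled tree with root label $y$ and at least one terminal, whose terminals have pairwise distinct heights, all in $I$. We use four operations.

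- *Creation.* If $y$ is a tension with height in $I$, a single terminal labeled $y$ is a $(y,I)$-tree. Its gain is $q$.
- *Join.* If $I$ is the disjoint union of intervals $I_1$ and $I_2$, identify the roots of a $(y,I_1)$-tree and a $(y,I_2)$-tree. At most one of the two roots is a terminal, so the gains add.
- *Extension.* Attach a new nonterminal root labeled $y'$ to the root of a $(y,I)$-tree. The gain decreases by $\|y-y'\|$.
- *Translation.* Add a tension $\tau$ to all labels of a $(y,I)$-tree. This gives a $(y+\tau,I+\operatorname{ht}(\tau))$-tree with the same gain.

We keep a table with one entry $(y,I)$ for each $y\in\mathcal Y$ and each nonempty interval $I\subseteq[-n,n]$. An entry stores the $(y,I)$-tree of largest gain found so far.

The intervals are processed by increasing size. For each size, we perform one round of creations and joins, then one round of extensions, then one round of translations. A round applies its operations to the previously stored trees in every way that leads to an entry of the table.

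By induction, a tree stored for $I$ has at most $2|I|$ nodes, and its adjacent labels differ by at most $2$ in each coordinate. The table is therefore filled in polynomial time.

**Lemma 5.2.** *If the conclusion of Lemma 5.1 holds, the entry $(0,[1,n-1])$ receives a tree of gain at least $g(\pi)-q$.*

**Proof.** Root $R$ at leaf $0$. For any other node $t$, the leaves in its subtree are consecutive, say $j,\dots,l$. Put $I_t=[n_j,n_{l+1}-1]$. If $t$ is an inner node, the intervals of its two children partition $I_t$.

Let $s$ be the parent of $t$. We prove the following by induction from the leaves: once the size $|I_t|$ has been processed, every entry of the form $(y_s+\tau,I_t+\operatorname{ht}(\tau))$, with $\tau$ a tension, has gain at least $b_x(s,t)$.

Take the leaf $i$ given by Lemma 5.1 for $st$, and let $I=I_t-n_i$. Both $(y_t-df_i,I)$ and $(y_s-df_i,I)$ are entries of the table. If $t$ is a leaf, creation gives the first entry gain at least $q$. If $t$ is an inner node, the induction hypothesis and a join give it gain at least $a_x(s,t)$.

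By Lemma 4.1, $\|y_s-y_t\|$ is the weight of the bundle of $st$. So extension gives the second entry gain at least $b_x(s,t)$. The translation round passes this gain to all its translates in the table, which completes the induction.

Finally, let $s$ be leaf $0$. Then $y_s=0$, $I_t=[1,n-1]$, and $b_x(s,t)=g(\pi)-q$. ∎

**Theorem 5.2.** *For every fixed odd $k\ge3$, there is a randomized polynomial-time algorithm that, given $x\in P(G,k)$, returns either a tension tree inequality violated by $x$ or nothing. If $x$ violates an SP-partition inequality of $G$, or of the support graph of $x$, it returns an inequality with probability at least $1-2^{-n}$.*

**Proof.** Delete the edges of value zero. Every SP-partition of $G$ remains an SP-partition, and at least $n$ edges remain.

Build $\mathcal Y$ and fill the table. If a tree is stored at $(0,[1,n-1])$, its root has height $0$, so it is not a terminal. Declare it to be one. The terminals still have distinct heights, and there are at least two of them. Return the associated inequality if it is violated. By Lemmas 5.1 and 5.2, the gain is at least $g(\pi)>1$ with the stated probability.

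It remains to extend the labels to the deleted edges. At a terminal with label $df$, use the tension of the same function $f$ on $G$. At the other nodes, use zero. This gives an inequality (4.1) for $G$ with the same violation. Its coefficients and right-hand side are bounded by a polynomial in $n$. ∎

**Corollary 5.1.** *Let $k\ge3$ be a fixed odd integer. Given a $k$-edge connected graph $G$ and integer costs $c$, one can compute in randomized polynomial time an integer $\omega$ that never exceeds the optimum of the $k$ECSP and that, with probability at least $2/3$, satisfies*

$$\omega\ge\min\{cx: x\in SP(G,k)\}.$$

**Proof.** Let $Q$ be the polytope defined by (1.1), (1.2), and all inequalities (4.1) within the coefficient bound of Theorem 5.2. Then $k\mathrm{ECSP}(G)\subseteq Q\subseteq SP(G,k)$.

For an integer $\omega$, run the ellipsoid method [10] to test whether $Q\cap\{x:cx\le\omega\}$ is empty. At each query point, check (1.1) and $cx\le\omega$, and then call the algorithm of Theorem 5.2. Answer *yes* as soon as a query yields no violated inequality, or if the method finds a point. Otherwise answer *no*.

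Before an answer *no*, every query has been answered by a correct separating inequality for this polytope. So that answer proves that the optimum of the $k$ECSP exceeds $\omega$. An answer *yes* exhibits a point of $SP(G,k)$ of cost at most $\omega$, unless the randomized algorithm has failed. By repeating each call, we make the total failure probability less than $1/3$.

Binary search finds an integer $\omega$ with answer *yes* such that $\omega-1$ has answer *no*. This integer has both required properties. ∎

## 6. CONCLUDING REMARKS

We have shown that, unless P = NP, the separation heuristic of [3] for SP-partition inequalities cannot be replaced by an exact polynomial-time routine for that class. This holds even if only violations of $n^{1-\varepsilon}$ must be detected. The difficulty lies in requiring the output to be an SP-partition. Once tension tree inequalities are allowed, the full strength of the class is available in randomized polynomial time.

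The algorithm of Section 5 is a complexity result. Its polynomial has very high degree, and we make no claim about its practical performance. It would be useful to find a faster or deterministic version, and to know which tension tree inequalities define facets.

Two further questions remain open. The points in Section 3 are not extreme points of $P(G,k)$, and we do not know whether separation is hard for extreme points. Also, Theorem 5.2 covers the lifted SP-partition inequalities of [3, 4] when the lifted edges have value zero, but we have not determined the complexity of separating the whole lifted class.

## APPENDIX A. PROOF OF THEOREM 5.1

We construct the two halves of the path from leaf $i$ to leaf $j$ one edge at a time. At each step we condition on the intersection of $T$ with a bundle. Edges on which we have conditioned are called *exposed*, and all probabilities below are conditional on the previous exposures.

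We maintain a vector $w\ge x$ on the unexposed edges such that

$$\Pr[e\in T]\le\tfrac23w(e)\qquad\text{for every unexposed }e. \tag{A.1}$$

By (5.1), we can start with $w=x$.

We use two standard facts (see [13, Section 2.4]). Conditioning a $\lambda$-random tree on the presence or absence of an edge gives a distribution of the same type on a minor. Distinct edges are negatively correlated. The first claim is a variant of [13, Fact 2.12].

**Claim 1.** *Let $B$ be a set of unexposed edges, and suppose that $T\cap B=A$ has positive probability. After conditioning on this event, (A.1) can be restored by increasing the remaining coordinates of $w$ by a total of at most $w(B)$.*

**Proof.** First condition on $A\subseteq T$. This increases no probability $\Pr[e\in T]$ with $e\notin A$. Then condition on $T\cap(B\setminus A)=\emptyset$. This decreases no such probability with $e\notin B\setminus A$.

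The probabilities of all edges always sum to $n-1$. So the total increase in the second step equals the probability mass removed from $B\setminus A$, which is at most $\frac23w(B)$. Add $3/2$ times each increase to the corresponding coordinate of $w$. ∎

We expose a set $B$ in one of two ways.

- To *avoid* $B$, we take $A=\emptyset$. This event has probability at least $1-\frac23w(B)$.
- To *fix* $B$, which we do only when $w(B)\le2q$, we take a most likely $A$ with $|A|\le4q$. By Markov's inequality, $|T\cap B|\le4q$ with probability at least $1/2$. So this event has probability at least $\frac12(m+1)^{-4q}$.

A *front* is an inner branch $\beta$ such that $B(\beta)$ is exposed and none of its other bundles is. Its *value* is $a_w(\beta)=b_w(\beta')+b_w(\beta'')$. Since $w\ge x$, Lemma 2.2 shows that this value is at most $1$. For the same reason, an inner branch $\gamma$ with no exposed bundle satisfies

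$$w(B(\gamma))=a_w(\gamma)-b_w(\gamma)\le1-b_w(\gamma). \tag{A.2}$$

Suppose that we expose $B(\gamma)$, and let $b$ be the value of $b_w(\gamma)$ just before. By Claim 1, $\gamma$ becomes a front of value at least $b$. If there is also a disjoint front, of previous value $a$, the two new values sum to at least $a+b$.

**Claim 2.** *Suppose that we have either two disjoint fronts whose values sum to at least $1/2$, or one front of value at least $-1/2$. Then we can perform $O(\log n)$ steps, each of which avoids the bundle of a child of a front and replaces the front by that child, so that*

1. *the joint probability of these events is at least $n^{-O(1)}$;*
2. *at the end, some front has a child $\gamma$ that is a leaf branch with $b_w(\gamma)\ge-1/2$;*
3. *at the end, the other front, if there is one, has positive value.*

**Proof.** At each step, name the values of the fronts so that $a_1\le a_2\le1$. If there is only one front, let $a_1$ be its value and set $a_2=1$ throughout. Put $\sigma=a_1+a_2$. Initially $\sigma\ge1/2$, and we always have $\sigma\le2$. We will see that $\sigma$ stays positive.

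Consider the two children of the front with value $a_1$. Call one with the fewest leaves the *small* child, and the other the *large* child. Select the small child if its value $b_w$ is at least $a_1/2-\sigma/3$. Otherwise select the large child, whose value $b_w$ then exceeds $a_1/2+\sigma/3$. Let $\gamma$ be the selected child and $b=b_w(\gamma)$. In both cases, using $a_1>-a_2$,

$$b\ge\frac{a_1}2-\frac\sigma3=\frac{a_1-2a_2}6\ge-\frac12 .$$

If $\gamma$ is a leaf branch, we stop. Conditions 2 and 3 then hold, since $a_2\ge\sigma/2>0$.

Otherwise we avoid $B(\gamma)$. By (A.2) and $\sigma\le1+a_1$, the probability $P$ of this event satisfies

$$P\ge\frac{1+2b}3\ge\frac{1+a_1-2\sigma/3}{3}\ge\frac{1+a_1}9>0. \tag{A.3}$$

The new sum $\sigma'$ of the values satisfies

$$\sigma'\ge a_2+b\ge\frac{a_2}2+\frac\sigma6\ge\frac5{12}\sigma. \tag{A.4}$$

If the large child was selected, we have the stronger bound

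$$\sigma'\ge\frac{a_2}2+\frac{5\sigma}6\ge\frac{13}{12}\sigma. \tag{A.5}$$

We first count the steps. Selecting a small child at least halves the number of leaves of a front, so the number $M_1$ of such steps is at most $2\log_2n$. If $M_2$ steps select a large child, then (A.4) and (A.5) give

$$\frac12\left(\frac5{12}\right)^{M_1}\left(\frac{13}{12}\right)^{M_2}\le2.$$

Hence the total number $M=M_1+M_2$ of steps is $O(\log n)$.

It remains to bound the joint probability. We have $(1+a_1)a_2\ge\sigma/2$. Indeed, if $a_1\ge0$, the left-hand side is at least $a_2$. If $a_1<0$, it is at least $a_2+a_1$, because $a_2\le1$. Moreover, $a_2\le2\sigma'$ by (A.4). So (A.3) yields

$$P\ge\frac{\sigma}{18a_2}\ge\frac1{36}\cdot\frac{\sigma}{\sigma'}.$$

The ratios telescope over the $M$ steps. The joint probability is therefore at least $36^{-M}/4=n^{-O(1)}$. ∎

We now build the path in four stages.

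**Stage 1.** Fix $B(\beta_1)\cup B(\beta_2)$, whose weight is less than $2q$ by Lemma 2.2. If both branches are leaf branches, the path is complete. If exactly one is an inner branch, it becomes a front of value at least $-2q$, by Claim 1 and $a_x>0$, and we go to Stage 3. If both are inner branches, Claim 1 gives two fronts whose values sum to at least $b_x(\beta_1)+b_x(\beta_2)\ge1/2$.

**Stage 2.** Apply Claim 2 to the two fronts. The leaf branch found has a bundle of $w$-weight at most $q+1/2$. Fix this bundle, which completes one half of the path. By Claim 1, the other front now has value at least $-q-1/2\ge-2q$.

**Stage 3.** While the remaining front has value $a<-1/2$, take a child with $b_w\ge a/2\ge-q$. Its bundle has $w$-weight at most $2q$, by (A.2) or by the definition of $b_w$ for a leaf branch. Fix this bundle. If the child is a leaf branch, the path is complete. Otherwise it becomes a front of value at least $a/2$. This stage has at most $\lceil\log_2(4q)\rceil$ steps.

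**Stage 4.** If the path is not yet complete, apply Claim 2 to the remaining front, and fix the bundle of the leaf branch found.

The exposed bundles are now exactly those of a path of $R$ between a leaf $i$ in $\beta_1$ and a leaf $j$ in $\beta_2$. By Lemma 4.1, their union is $\delta(W_{ij})$. There are $O(\log n)$ of them, each of $x$-weight less than $q$. So $x(\delta(W_{ij}))=O(\log n)$.

We have fixed $O(1)$ sets and avoided all the others. Hence the event on which we have conditioned has probability at least $m^{-O(1)}n^{-O(1)}$, and on this event $|T\cap\delta(W_{ij})|=O(1)$. Since $m\ge n\ge3$, the theorem holds for a sufficiently large constant $C$. ∎
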